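# A short convergence proof for the self-adaptive projection algorithms for the split equality problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong and He proved that their self-adaptive projection algorithm converges weakly to a solution of any consistent split equality problem in real Hilbert spaces. We give a short, self-contained proof of this theorem under the same hypotheses. The main estimate comes from one substitution into a four-point inequality for metric projections, which is proved by expanding two squares. The argument also covers the relaxed algorithm, for level sets of convex functions whose subdifferentials are nonempty and bounded on bounded sets.

**Key Words and Phrases:** Split equality problem, extragradient method, Armijo-like search, metric projection, weak convergence.

**2020 Mathematics Subject Classification:** 47J25, 47H09, 65K10.

## 1. Introduction

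Throughout, $H_1,H_2,H_3$ are real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets, and $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded linear operators. The split equality problem (SEP), due to Moudafi [7], is to find

$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$

We assume that its solution set $\Gamma$ is nonempty.

The projection methods of Moudafi [7] and of Byrne and Moudafi [1] choose their stepsizes using $\|A\|$ and $\|B\|$. Dong and He [2] removed this requirement with an Armijo-like search, as Qu and Xiu [11] had done for the split feasibility problem. The main theorem of [2] asserts weak convergence of the resulting algorithm. Its proof uses a long descent computation, a comparison of projection residuals at different stepsizes, an estimate of successive iterates, and the closedness of the graphs of normal cones. None of these is needed below.

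Earlier ideas already suggest a shorter route. In the product space used in [1], the algorithm is Korpelevich's extragradient method [6] with a search of Khobotov's type [5]. One can therefore derive the extragradient descent estimate, keep its residual term, and finish with Opial's argument [10]. The closest work I know along these lines is that of Gibali, Liu and Tang [4] on the Qu–Xiu method in Hilbert spaces, where, as I recall, the residual term is already kept. I follow this outline and claim no novelty for it.

The further simplification is in the descent estimate, which is the main computation on that route. Its customary derivation introduces the distances from the new iterate to the old iterate and to the predictor, and then cancels the first and absorbs the second. See [2, (3.3)–(3.6)], or [12, Lemma 4] for a recent version. Here neither distance occurs. The estimate is a substitution into

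$$\|P_\Omega b-p\|^2+\|P_\Omega a-b\|^2\le\|b-p\|^2+\|a-b\|^2\qquad(p\in\Omega),$$

an inequality that involves no iterate, operator or stepsize. It is equivalent to the known two-step projection estimate (compare Nemirovski [9, Lemma 3.1]). Thus the gain over the standard extragradient argument is a shorter derivation, not a stronger estimate.

Section 2 proves this inequality, Section 3 proves the main theorem, and Section 4 treats the relaxed algorithm.

## 2. Preliminaries

A weak cluster point of a sequence is the weak limit of one of its subsequences. We use three textbook facts about Hilbert spaces: bounded sequences have weak cluster points, closed convex sets are weakly closed, and bounded linear operators are weakly continuous.

Let $P=P_\Omega$ be the metric projection onto a nonempty closed convex subset $\Omega$ of a real Hilbert space $H$. For $a\in H$ and $s\in\Omega$, the function $t\mapsto\|a-Pa-t(s-Pa)\|^2$ attains its minimum over $[0,1]$ at $0$. Hence

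$$\langle a-Pa,\ s-Pa\rangle\le0. \tag{2.1}$$

**Lemma 2.1.** *For all $a,b\in H$ and $p\in\Omega$,*

$$\|Pb-p\|^2+\|Pa-b\|^2\le\|b-p\|^2+\|a-b\|^2 .$$

*Proof.* Put $m=b-Pb$ and $n=a-Pa$. Expanding the squares and using (2.1) once in each line, we get

$$
\begin{aligned}
\|b-p\|^2-\|Pb-p\|^2&=\|m\|^2-2\langle m,\,p-Pb\rangle\ \ge\ \|m\|^2,\\
\|a-b\|^2-\|Pa-b\|^2&=\|n\|^2-2\langle n,\,m+(Pb-Pa)\rangle\ \ge\ \|n\|^2-2\langle n,m\rangle .
\end{aligned}
$$

The two lower bounds add up to $\|m-n\|^2\ge0$. $\square$

## 3. The self-adaptive projection algorithm

Give $H=H_1\times H_2$ the norm $\|(x,y)\|^2=\|x\|^2+\|y\|^2$, and set

$$S=C\times Q,\qquad T(x,y)=Ax-By,\qquad M=T^*T.$$

Then $\Gamma=S\cap\ker T$ and

$$P_S(x,y)=(P_Cx,\,P_Qy),\qquad M(x,y)=\big(A^*(Ax-By),\ B^*(By-Ax)\big).$$

The components of $M$ are the maps $F$ and $G$ of [2]. So, with $z_k=(x_k,y_k)$ and $w_k=(u_k,v_k)$, the following is exactly Algorithm 3.1 of that paper.

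**Algorithm 3.1.** *Fix $\gamma>0$, $\rho,\mu\in(0,1)$ and $z_0\in H$. Given $z_k$, let $\tau_k$ be the first of the numbers $\gamma,\gamma\rho,\gamma\rho^2,\dots$ for which the point*

$$w_k=P_S(z_k-\tau_kMz_k)$$

*satisfies*

$$\tau_k\|Mz_k-Mw_k\|\le\mu\|z_k-w_k\|. \tag{3.1}$$

*Then put*

$$z_{k+1}=P_S(z_k-\tau_kMw_k).$$

Choose an integer $L\ge0$ such that $\sigma:=\gamma\rho^L$ satisfies $\sigma\|M\|\le\mu$. The trial stepsize $\sigma$ passes (3.1) whatever the two points are. Hence the search terminates, and $\tau_k\ge\sigma>0$ for every $k$.

**Theorem 3.1** ([2, Theorem 3.1]). *If $\Gamma\ne\emptyset$, then the sequence $z_k=(x_k,y_k)$ of Algorithm 3.1 converges weakly to a solution of the SEP (1.1).*

*Proof.* Let $p\in\Gamma$. Apply Lemma 2.1 with $\Omega=S$, $a=z_k-\tau_kMz_k$ and $b=z_k-\tau_kMw_k$, so that $Pa=w_k$ and $Pb=z_{k+1}$:

$$
\begin{aligned}
\|z_{k+1}-p\|^2&\le\|b-p\|^2-\|b-w_k\|^2+\|a-b\|^2\\
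&=\|z_k-p\|^2-\|z_k-w_k\|^2-2\tau_k\langle Mw_k,w_k-p\rangle+\tau_k^2\|Mz_k-Mw_k\|^2\\
&\le\|z_k-p\|^2-(1-\mu^2)\|z_k-w_k\|^2-2\sigma\|Tw_k\|^2 .
\end{aligned}\tag{3.2}
$$

The last line uses (3.1), $\tau_k\ge\sigma$, and $\langle Mw_k,w_k-p\rangle=\|Tw_k\|^2$, which holds because $Tp=0$.

By (3.2), $\|z_k-p\|$ is nonincreasing, and hence convergent, for every $p\in\Gamma$. Therefore $(z_k)$ is bounded, and (3.2) also gives

$$z_k-w_k\to0,\qquad Tw_k\to0. \tag{3.3}$$

A weak cluster point of $(z_k)$ is thus a weak cluster point of $(w_k)$. It lies in $\ker T$ because $Tw_k\to0$, and in $S$ because $w_k\in S$. So it belongs to $\Gamma$.

Finally, if $p$ and $p'$ are weak cluster points, then both lie in $\Gamma$, so

$$2\langle z_k,p'-p\rangle=\|z_k-p\|^2-\|z_k-p'\|^2+\|p'\|^2-\|p\|^2$$

converges. Taking the limit along the two subsequences gives $\langle p,p'-p\rangle=\langle p',p'-p\rangle$, that is, $p=p'$. The bounded sequence $(z_k)$ therefore has a single weak cluster point, which lies in $\Gamma$, and it converges weakly to that point. $\square$

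## 4. The relaxed self-adaptive projection algorithm

Suppose now that

$$C=\{x\in H_1:c(x)\le0\},\qquad Q=\{y\in H_2:q(y)\le0\}, \tag{4.1}$$

where $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are convex. Assume that their subdifferentials are nonempty at every point and bounded on bounded sets. Nonemptiness at every point is implicit in [2], where the algorithm takes subgradients at an arbitrary starting point.

The relaxation, which goes back to Fukushima [3] and was applied to the SEP by Moudafi [8], replaces $c$ and $q$ by their linearizations.

**Algorithm 4.1.** *At step $k$, choose $\xi_k\in\partial c(x_k)$ and $\eta_k\in\partial q(y_k)$, and put*

$$C_k=\{x:c(x_k)+\langle\xi_k,x-x_k\rangle\le0\},\qquad Q_k=\{y:q(y_k)+\langle\eta_k,y-y_k\rangle\le0\}.$$

*Perform the step of Algorithm 3.1 with $S_k=C_k\times Q_k$ in place of $S$.*

The search again terminates with $\tau_k\ge\sigma$, since that argument did not involve the set.

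**Theorem 4.1** ([2, Theorem 4.1]). *If $\Gamma\neq\emptyset$ and $c,q$ satisfy the assumptions above, then the sequence $(x_k,y_k)$ of Algorithm 4.1 converges weakly to a solution of the SEP (1.1).*

*Proof.* The set $S_k$ is closed and convex, and it contains $S$ by the subgradient inequality. Lemma 2.1 with $\Omega=S_k$ therefore gives (3.2) for every $p\in\Gamma$. As before, $(z_k)$ is bounded, (3.3) holds, and every weak cluster point $(\hat x,\hat y)$ lies in $\ker T$.

Take $\hat\xi\in\partial c(\hat x)$. Since $u_k\in C_k$,

$$c(\hat x)\le c(x_k)+\langle\hat\xi,\hat x-x_k\rangle\le\langle\xi_k,x_k-u_k\rangle+\langle\hat\xi,\hat x-x_k\rangle .$$

The sequence $(\xi_k)$ is bounded and $x_k-u_k\to0$. Hence the right side tends to $0$ along a subsequence on which $x_k$ converges weakly to $\hat x$. Thus $\hat x\in C$, and in the same way $\hat y\in Q$.

All weak cluster points therefore lie in $\Gamma$, and the last paragraph of the proof of Theorem 3.1 applies unchanged. $\square$

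## References

[1] C. Byrne, A. Moudafi, *Extensions of the CQ algorithm for the split feasibility and split equality problems*, J. Nonlinear Convex Anal., **18** (2017), 1485–1496.

[2] Q.-L. Dong, S. He, *Self-adaptive projection algorithms for solving the split equality problems*, Fixed Point Theory, **18** (2017), no. 1, 191–202.

[3] M. Fukushima, *A relaxed projection method for variational inequalities*, Math. Program., **35** (1986), 58–70.

[4] A. Gibali, L.-W. Liu, Y.-C. Tang, *Note on the modified relaxation CQ algorithm for the split feasibility problem*, Optim. Lett., **12** (2018), 817–830.

[5] E.N. Khobotov, *Modification of the extra-gradient method for solving variational inequalities and certain optimization problems*, USSR Comput. Math. Math. Phys., **27** (1987), no. 5, 120–127.

[6] G.M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonomika i Mat. Metody, **12** (1976), 747–756.

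[7] A. Moudafi, *Alternating CQ-algorithm for convex feasibility and split fixed-point problems*, J. Nonlinear Convex Anal., **15** (2014), 809–818.

[8] A. Moudafi, *A relaxed alternating CQ-algorithm for convex feasibility problems*, Nonlinear Anal., **79** (2013), 117–121.

[9] A. Nemirovski, *Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems*, SIAM J. Optim., **15** (2004), 229–251.

[10] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., **73** (1967), 591–597.

[11] B. Qu, N. Xiu, *A note on the CQ algorithm for the split feasibility problem*, Inverse Probl., **21** (2005), 1655–1665.

[12] L. Shen, F. Kılınç-Karzan, *Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities*, arXiv:2604.07662 (2026).
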